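# Self-calibration removes the perturbation floor in the recovery of random low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the completely perturbed model, the measurement operator is known only up to a relative error $\epsilon$, and the recovery bounds contain a term proportional to $\epsilon$ even without noise. We show that this floor can be removed when one operator measures many unknown matrices, and we determine how many are needed. The perturbation need not have any structure. We assume that $\epsilon$, the restricted isometry constant $\delta_{2r}$, the ratio $r/n_1$ and the noise are below a small dimension-free constant. The $n_1\times n_2$ matrices ($n_1\le n_2$) are independent, of rank $r$ and well conditioned, with uniformly random singular vectors. Recovery is up to one common change of bases, which is unavoidable. First, a polynomial-time online decoder pays for the perturbation only $O(n_1n_2)$ times in expected total squared error, apart from the noise and an exponentially small term per matrix. Secondly, $O(n_1n_2)$ unlabeled noiseless snapshots determine the operator exactly, through a stable nonconvex program, with high probability when $n_1$ exceeds a logarithm of the problem size. Finally, with $O(n_2r)$ measurements per matrix, no method lowers the floor by more than a constant factor from $n_1n_2/100$ snapshots.

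**Key words.** Low-rank matrix recovery; perturbation of measurement operator; self-calibration; restricted isometry property; minimax lower bound.

## 1 Introduction

Low-rank matrix recovery asks for a matrix $X\in\mathbb R^{n_1\times n_2}$ of small rank, given

$$\hat y=\mathcal A(X)+z, \tag{1.1}$$

where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $z$ is noise [2]. Throughout, $n_1\le n_2$. The usual hypothesis on $\mathcal A$ is the following.

**Definition 1.1.** *(RIP for operator [3]) The restricted isometry constant (RIC) $\delta_r$ of $\mathcal A$ is the least $\delta\ge0$ such that every $Y$ of rank at most $r$ satisfies*

$$(1-\delta)\|Y\|_F^2\le\|\mathcal A(Y)\|_2^2\le(1+\delta)\|Y\|_F^2. \tag{1.2}$$

Gaussian operators have small $\delta_{2r}$ with $m=O(n_2r)$ [3], and nuclear norm minimization succeeds when $\delta_{2r}<1/\sqrt2$ [4].

In the completely perturbed model of Herman and Strohmer [5], the decoder has only a nominal operator $\hat{\mathcal A}=\mathcal A+\mathcal E$. Huang, Wang, Zhang and Wang [1] studied the matrix version. Suppose that $\mathcal E$ has relative size at most $\epsilon$ on low-rank matrices, and that $\delta_{2r}$ and $\epsilon$ are below explicit constants. For $X$ of rank $r$, their estimate has the form

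$$\|X-X^*\|_F\le C\big(\epsilon\|X\|_F+\|z\|_2\big). \tag{1.3}$$

The first term is an error floor. It is charged for every matrix that the device measures, however small the noise. Measuring $n_1n_2$ known matrices would remove it, but accurately known inputs are often unavailable.

A device is normally used many times, and its error stays the same. We therefore consider the snapshots

$$\hat y_j=\mathcal A(X_j)+z_j,\qquad j=1,2,\dots, \tag{1.4}$$

where the $X_j$ and all $mn_1n_2$ coefficients of $\mathcal E$ are unknown. The data do not change if $\mathcal A$ is replaced by $Y\mapsto\mathcal A(PYQ)$ and every $X_j$ by $P^{-1}X_jQ^{-1}$. We ask whether this common change of bases is the only lasting effect of the perturbation, and how many snapshots are needed to remove the rest.

Most earlier answers require a structured perturbation. Examples are known perturbation directions [6], unknown gains [7, 8], and a sparse combination of known calibration errors [9]. The closest work is that of Soh and Chandrasekaran [10] on learning semidefinite regularizers. They consider (1.4) without noise and prove local linear convergence of an alternating method under the RIP. The initial error allowed there shrinks with the dimension, so perturbations of constant size are not covered. Chen, Li, Li and Zhang [11] learn smoothed quadratic maps of a Gaussian vector without an initial guess. They need a number of outputs about quadratic in its dimension, which leaves no compression.

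Our results concern well-conditioned random matrices of known rank, with $\delta_{2r}$, $\epsilon$, $r/n_1$ and the noise below a small constant. The contributions are as follows. First, we give a polynomial-time online decoder whose total loss from the perturbation is that of $O(n_1n_2)$ applications of (1.3), up to an exponentially small term per snapshot. Secondly, we show that $O(n_1n_2)$ snapshots, with no logarithmic factor, identify the operator up to the change of bases, and do so stably under adversarial noise. Finally, we prove that the order $n_1n_2$ is optimal in both results when $m=O(n_2r)$.

Several ideas are borrowed. The role of tangent spaces, and normalization by partial traces, appear in [10]. Alternating between decoding and a projected update is standard in dictionary learning [12]. The energy inequality for our update is the classical one for least mean squares [13]. Lemma 3.7 adapts the trace method of Haagerup and Thorbjørnsen [14] and of Buchholz [15].

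Section 2 gives the notation, the decoder and the main results. Section 3 contains the lemmas and proofs, and Section 4 concludes.

## 2 Notations and the main results

For a matrix $Y$, let $\|Y\|$ be its spectral norm and $Y_{[r]}$ a best rank-$r$ approximation. For an operator $\mathcal D:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, let $\|\mathcal D\|_{op}$ be its operator norm, $\|\mathcal D\|_{op}^{(k)}$ its norm on matrices of rank at most $k$, and $\|\mathcal D\|_{HS}$ its Hilbert–Schmidt norm. We put

$$\|\mathcal D\|_{av}^2=\frac r{n_1n_2}\|\mathcal D\|_{HS}^2 .$$

The operator $Z\mapsto\langle Y,Z\rangle w$ is written $w\otimes Y$. As in [1], the perturbation is measured by

$$\|\mathcal E\|_{op}^{(2r)}\le\epsilon\,\|\mathcal A\|_{op}^{(2r)}. \tag{2.5}$$

Fix $\kappa\ge1$. The positive constants $C,c$ depend only on $\kappa$. The constant $\nu=\nu(\kappa)>0$ is chosen last and is sufficiently small, and $b=\nu^{3/4}$. The operators $\mathcal A$ and $\mathcal E$ are deterministic. We use three assumptions.

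* **(A1)** $\delta_{2r}\le\nu$, $\epsilon\le\nu$ and $r\le\nu n_1$.
* **(A2)** The matrices $X_j=U_j\Sigma_jV_j^\top$ are i.i.d., with $U_j,\Sigma_j,V_j$ independent. Here $U_j,V_j$ are uniformly random orthonormal $r$-frames, and $\Sigma_j$ is diagonal with diagonal entries in $[1/\kappa,1]$.
* **(A3)** $\|\hat{\mathcal A}^*(z_j)\|\le\nu$ for every $j$. This holds, for example, if $\|z_j\|_2\le\nu/2$.

We call $\mathcal D$ *balanced* if, for all $u\in\mathbb R^{n_1}$ and $v\in\mathbb R^{n_2}$,

$$\sum_{l=1}^{n_2}\big[\hat{\mathcal A}^*\mathcal D(ue_l^\top)\big]e_l=0,\qquad \sum_{i=1}^{n_1}e_i^\top\big[\hat{\mathcal A}^*\mathcal D(e_iv^\top)\big]=0. \tag{2.6}$$

These linear conditions are known to the decoder. Lemma 3.2 gives matrices $P,Q$, depending only on $\mathcal A$ and $\hat{\mathcal A}$, with $\|P-I\|,\|Q-I\|\le32\epsilon$, such that $\mathcal A^\circ-\hat{\mathcal A}$ is balanced. Here and below,

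$$\mathcal A^\circ(Y)=\mathcal A(PYQ),\qquad X^\circ=P^{-1}XQ^{-1}. \tag{2.7}$$

Let $\mathcal K$ be the convex set of operators $\mathcal B$ for which $\mathcal B-\hat{\mathcal A}$ is balanced and $\|\mathcal B-\hat{\mathcal A}\|_{av}\le b\sqrt r$.

**The online decoder.** Set $\mathcal B_0=\hat{\mathcal A}$. On receiving $\hat y=\hat y_j$, put $\mathcal B=\mathcal B_{j-1}$ and do the following.

*Step 1 (decode).* Let $F^0=(\hat{\mathcal A}^*\hat y)_{[r]}$. If its $r$ leading singular values are not all in $[1/(2\kappa),2]$, set $F^k=0$ for all $k\ge0$.

Otherwise, write matrices in the singular bases of $F^0$, in $2\times2$ block form with an $r\times r$ upper left block. Let $\mathcal C$ be the set of $\tau$ with $\tau_{22}=0$ for which the other three blocks of $\tau-F^0$ have spectral norm at most $b$. Let $\Phi(\tau)$ be the rank-$r$ matrix obtained on replacing $\tau_{22}$ by $\tau_{21}\tau_{11}^{-1}\tau_{12}$. Starting from $\tau^0=F^0$, iterate

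$$\tau^{k+1}=\mathrm{Proj}_{\mathcal C}\big(\tau^k-\hat{\mathcal A}^*(\mathcal B(F^k)-\hat y)\big),\qquad F^{k+1}=\Phi(\tau^{k+1}). \tag{2.8}$$

In either case, output $F_j=F^{n_2}$.

*Step 2 (test).* Draw a uniformly random $r$-dimensional subspace $E\subset\mathbb R^{n_2}$. Compute the norm of $\mathcal B-\hat{\mathcal A}$ on the linear space of matrices with rows in $E$. For each $0\le k\le n_2$, also compute its norm on the matrices with columns in the column space of $F^k$. The test *fails* if one of these norms exceeds $2\sqrt\nu$.

*Step 3 (update).* If the test fails, it supplies a unit vector $w$ and a matrix $Y$ of rank at most $r$, with $\|Y\|_F=1$ and $\langle w,(\mathcal B-\hat{\mathcal A})(Y)\rangle>2\sqrt\nu$. Set

$$\mathcal B_j=\begin{cases}\mathrm{Proj}_{\mathcal K}\big(\mathcal B-\sqrt\nu\,w\otimes Y\big)&\text{if the test fails},\\[2pt] \mathrm{Proj}_{\mathcal K}\big(\mathcal B-\frac1{9r}(\mathcal B(F_j)-\hat y)\otimes F_j\big)&\text{otherwise}.\end{cases} \tag{2.9}$$

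All projections are Euclidean. Projection onto $\mathcal C$ deletes one block and clips singular values in the other three. Projection onto $\mathcal K$ is a linear projection followed by a rescaling. Thus each snapshot costs polynomially many arithmetic operations and singular value decompositions. The decoder uses $\hat{\mathcal A}$, $r$ and $\kappa$, but neither $\epsilon$ nor the noise level.

**Theorem 2.1.** *Assume (A1)–(A3), and let the pairs $(X_j,z_j)$ be independent. Put $\eta^2=\sup_j\mathbb E\|z_j\|_2^2+e^{-n_2/40}$. Then, for every $N\ge1$, the online decoder satisfies*

$$\sum_{j=1}^N\mathbb E\|PF_jQ-X_j\|_F^2\le C\epsilon^2r\,n_1n_2+CN\eta^2 \tag{2.10}$$

*and*

$$\mathbb E\|\mathcal B_N-\mathcal A^\circ\|_{av}^2\le C\epsilon^2r\,e^{-cN/(n_1n_2)}+C\eta^2. \tag{2.11}$$

**Remark 2.2.** *Summing the square of (1.3) over $N$ snapshots gives a perturbation term of order $\epsilon^2rN$. In (2.10) that term does not grow with $N$. Without noise, (2.11) gives $\mathbb E\|\mathcal B_N-\mathcal A^\circ\|_{HS}^2\le Cn_2^{-10}$ after $O(n_1n_2\log n_2)$ snapshots. The calibrated operator is then accurate on every matrix, random or not.*

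The next result uses all snapshots together. Consider the program

$$\begin{aligned}\min_{\mathcal B,F_1,\dots,F_N}\ \sum_{j=1}^N\|\mathcal B(F_j)-\hat y_j\|_2^2\quad\text{s.t.}\quad&\mathcal B-\hat{\mathcal A}\text{ is balanced},\quad\|\mathcal B-\hat{\mathcal A}\|_{op}^{(2r)}\le b,\\ &\mathrm{rank}\,F_j\le r,\quad\|F_j-\hat{\mathcal A}^*\hat y_j\|\le b.\end{aligned} \tag{2.12}$$

**Theorem 2.3.** *Assume (A1), (A2) and $N\ge n_1n_2/\nu$. With probability at least $1-(N+7mn_1n_2)e^{-n_1}$, the following holds simultaneously for all noise vectors satisfying (A3). The program (2.12) has a minimizer, and every minimizer obeys*

$$\|\mathcal B-\mathcal A^\circ\|_{av}^2+\frac1N\sum_{j=1}^N\|PF_jQ-X_j\|_F^2\le\frac CN\sum_{j=1}^N\|z_j\|_2^2. \tag{2.13}$$

**Remark 2.4.** *The right side of (2.13) does not contain $\epsilon$. We do not claim that (2.12) can be solved efficiently. Both theorems cover approximately low-rank matrices, since the image of the tail can be included in $z_j$ as long as (A3) holds.*

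**Remark 2.5.** *A lower bound on the $r$-th singular value is needed for identification of this kind. Suppose that all $X_j$ have rank at most $r/2$, and let $L(Y)=Y+P_1YQ_1$ with small $P_1,Q_1$. Then $\mathcal AL^{-1}$ and the matrices $L(X_j)$, of rank at most $r$, explain the same data.*

A few known inputs remove the change of bases.

**Corollary 2.6.** *In Theorem 2.3, let $z_j=0$ for all $j$, and suppose that $X_1,\dots,X_{n_2+1}$ are known. Then, with the same probability, (2.12) followed by one linear system recovers $\mathcal A$ and all the $X_j$ exactly.*

Finally, the order $n_1n_2$ cannot be improved.

**Theorem 2.7.** *For every $K\ge1$ there are $C_K,c_K>0$ with the following property. Let $\hat{\mathcal A}$ have RIC $\hat\delta\le1/2$ of order $2r$, and suppose that*

$$r\le n_1/4,\qquad m\le Kn_2r,\qquad 0<\epsilon\le\frac1{4K},\qquad C_Kn_2\le N\le\frac{n_1n_2}{100}.$$

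*Let (A2) hold with $\Sigma_j=I$, and let $z_j=0$. For every estimator $(F_1,\dots,F_N)$ based on $\hat{\mathcal A},\hat y_1,\dots,\hat y_N$, there is an operator $\mathcal A$ satisfying (2.5) and $\delta_{2r}\le\hat\delta+2\epsilon$ such that*

$$\mathbb E\min_{\|P-I\|,\|Q-I\|\le K\epsilon}\ \sum_{j=1}^N\|PF_jQ-X_j\|_F^2\ge c_K\,\epsilon^2rN. \tag{2.14}$$

**Remark 2.8.** *Take $K\ge32$, $\hat\delta+2\epsilon\le\nu$, $r\le\nu n_1$ and $n_1$ large. The floor then persists at $N=\lfloor n_1n_2/100\rfloor$, whereas Theorem 2.3 gives zero error at $N=\lceil n_1n_2/\nu\rceil$. Applying (2.14) to the first $\lfloor n_1n_2/100\rfloor$ outputs also shows that every online decoder incurs the first term of (2.10), up to a constant factor.*

## 3 The proof of main results

Assumptions (A1) and (A2) are in force until the proof of Theorem 2.7. Standard facts on nets and random matrices can be found in [16]. We write $X=U\Sigma V^\top$ for one sample, with singular values $\sigma_s$ and singular vectors $u_s,v_s$. The projection onto the tangent space at $X$ is

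$$\mathcal P_T(Y)=Y-(I-UU^\top)Y(I-VV^\top).$$

We begin with two deterministic lemmas.

**Lemma 3.1.** *We have $\|\hat{\mathcal A}\|_{op}^{(2r)}\le2$ and $\|\hat{\mathcal A}\|_{op}^2\le9\nu n_1/r$. Moreover, for $Y,Y'$ of rank at most $2r$,*

$$|\langle(\hat{\mathcal A}^*\hat{\mathcal A}-I)Y,Y'\rangle|\le8\nu\|Y\|_F\|Y'\|_F,\qquad|\langle\mathcal NY,Y'\rangle|\le12\nu\|Y\|_F\|Y'\|_F, \tag{3.15}$$

*where $\mathcal N=\hat{\mathcal A}^*\mathcal A-I$.*

**Proof of the lemma 3.1.** By the triangle inequality, the RIC of $\hat{\mathcal A}$ of order $2r$ is at most $4\nu$. Polarization bounds the first form in (3.15) by $4\nu\|Y\|_F\|Y'\|_F$ for ranks at most $r$.

For ranks at most $kr$, split each matrix into $k$ orthogonal pieces of rank at most $r$. This gives the bound $4k\nu\|Y\|_F\|Y'\|_F$. The choice $k=\lceil n_1/r\rceil$ yields $\|\hat{\mathcal A}\|_{op}^2\le1+8\nu n_1/r\le9\nu n_1/r$. Finally, $\mathcal N=\hat{\mathcal A}^*\hat{\mathcal A}-I-\hat{\mathcal A}^*\mathcal E$ and $\|\mathcal E\|_{op}^{(2r)}\le2\epsilon$. □

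**Lemma 3.2.** *There are $P,Q$ with $\|P-I\|,\|Q-I\|\le32\epsilon$ such that $\mathcal A^\circ-\hat{\mathcal A}$ is balanced. They satisfy*

$$\|\mathcal A^\circ-\hat{\mathcal A}\|_{op}^{(2r)}\le C\epsilon,\qquad\|\mathcal A^\circ-\hat{\mathcal A}\|_{av}\le C\epsilon\sqrt r. \tag{3.16}$$

*In particular, $\mathcal A^\circ\in\mathcal K$.*

**Proof of the lemma 3.2.** For a linear map $L$ on $\mathbb R^{n_1\times n_2}$, define the matrices $T_1(L)$ and $T_2(L)$ by

$$T_1(L)u=\frac1{n_2}\sum_lL(ue_l^\top)e_l,\qquad v^\top T_2(L)=\frac1{n_1}\sum_ie_i^\top L(e_iv^\top).$$

They have the same normalized trace. Their spectral norms are at most the supremum of $|\langle L(Y),Y'\rangle|$ over rank-one matrices of unit norm.

Let $g(Y)=(I+P_1)Y(I+Q_1)$, where $\|P_1\|,\|Q_1\|\le32\epsilon$ and $\mathrm{tr}\,Q_1=0$. Then

$$\hat{\mathcal A}^*(\mathcal Ag-\hat{\mathcal A})=(g-I)-\mathcal R,\qquad\mathcal R=\hat{\mathcal A}^*\mathcal E-\mathcal N(g-I).$$

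By Lemma 3.1, $\|T_i(\mathcal R)\|\le4\epsilon+C\nu\epsilon\le8\epsilon$.

Write $[M]_0$ for the traceless part of $M$, and put $\bar p=\mathrm{tr}(P_1)/n_1$. We have $T_1(g-I)=P_1$ and $[T_2(g-I)]_0=(1+\bar p)Q_1$. The continuous map

$$(P_1,Q_1)\longmapsto\big(T_1(\mathcal R),\ (1+\bar p)^{-1}[T_2(\mathcal R)]_0\big)$$

preserves the compact convex set of admissible pairs, so it has a fixed point by Brouwer's theorem.

At that point, $T_1(g-I-\mathcal R)=0$ and $T_2(g-I-\mathcal R)$ is a scalar matrix. The latter also vanishes, because the normalized traces agree. This is (2.6), with $P=I+P_1$ and $Q=I+Q_1$.

The first bound in (3.16) follows from $PYQ-Y=P_1YQ+YQ_1$. The second follows by applying the first to the matrices $e_ie_l^\top$. □

Random frames will be compared with Gaussian matrices.

**Lemma 3.3.** *Let $r\le n/4$, let $U$ be a uniform $r$-frame in $\mathbb R^n$, and let $G$ be a standard Gaussian $n\times r$ matrix. There is $\gamma\ge\sqrt n/2$ such that $\mathbb Ef(U)\le\mathbb Ef(G/\gamma)$ for every convex $f$.*

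**Proof of the lemma 3.3.** In the polar decomposition $G=U|G|$ the factors are independent. By invariance, $\mathbb E|G|=\gamma I$, and $\gamma\ge\mathbb E\sigma_r(G)\ge\sqrt n-\sqrt r$. Thus $\mathbb E[G\mid U]=\gamma U$, and Jensen's inequality applies. □

**Lemma 3.4.** *With probability at least $1-e^{-n_2}$, every $z$ satisfying (A3) gives*

$$\|\hat{\mathcal A}^*(\mathcal A(X)+z)-X\|\le C\nu. \tag{3.17}$$

**Proof of the lemma 3.4.** It suffices to bound $\|\mathcal N(X)\|$. Fix unit vectors $u,v$ and condition on $U,\Sigma$. By (3.15), the linear functional $H\mapsto u^\top\mathcal N(U\Sigma H^\top)v$ has norm at most $12\nu$. Lemma 3.3, applied to its exponential, gives

$$\mathbb P\big(|u^\top\mathcal N(X)v|>t\nu\big)\le2e^{-ct^2n_2}.$$

Take a union bound over $1/4$-nets of the two spheres, with $t$ a large constant. □

The next two lemmas explain why calibration is possible. A balanced error in the operator is visible in the residual, but it has little effect on the decoded matrix. That effect is controlled by

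$$\psi(\mathcal D,X)=\|\mathcal P_T\hat{\mathcal A}^*\mathcal D(X)\|_F+b\|\mathcal D(X)\|_2+\|\mathcal D(X^\circ-X)\|_2 .$$

**Lemma 3.5.** *Let $F,F'$ have rank at most $r$, with $\|F-X\|,\|F'-X\|\le2b$. Let $\Pi$ and $\Pi'$ project onto the column space of $F$ and the row space of $F'$, respectively. If $(I-\Pi)Y(I-\Pi')=0$, then*

$$|\langle\mathcal D(X^\circ),\hat{\mathcal A}(Y)\rangle|\le C\psi(\mathcal D,X)\|Y\|_F.$$

**Proof of the lemma 3.5.** Since $\sigma_r(F)\ge1/(2\kappa)$, the pseudoinverse $F^+$ gives

$$\|(I-UU^\top)\Pi\|=\|(I-UU^\top)(F-X)F^+\|\le4\kappa b.$$

Likewise $\|\Pi'(I-VV^\top)\|\le4\kappa b$. As $Y=\Pi Y+(I-\Pi)Y\Pi'$, we get $\|Y-\mathcal P_TY\|_F\le8\kappa b\|Y\|_F$. Both $Y$ and $Y-\mathcal P_TY$ have rank at most $2r$. The inner product in question equals

$$\langle\mathcal P_T\hat{\mathcal A}^*\mathcal D(X),Y\rangle+\langle\mathcal D(X),\hat{\mathcal A}(Y-\mathcal P_TY)\rangle+\langle\mathcal D(X^\circ-X),\hat{\mathcal A}(Y)\rangle,$$

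and Lemma 3.1 finishes the proof. □

**Lemma 3.6.** *Every fixed operator $\mathcal D$ satisfies*

$$\kappa^{-2}\|\mathcal D\|_{av}^2\le\mathbb E\|\mathcal D(X)\|_2^2\le\|\mathcal D\|_{av}^2,\qquad\mathbb E\|\mathcal D(X)\|_2^4\le C\|\mathcal D\|_{av}^4. \tag{3.18}$$

*If $\mathcal D$ is balanced, then $\mathbb E\psi(\mathcal D,X)^2\le C\nu\|\mathcal D\|_{av}^2$.*

**Proof of the lemma 3.6.** The entries of $X$ are centered and uncorrelated, with variance $\mathbb E\|\Sigma\|_F^2/(n_1n_2)$. This gives the second moment. For the fourth moment, replace both frames by Gaussian matrices using Lemma 3.3. Then use the bound $\mathbb Eq^4\le81(\mathbb Eq^2)^2$, valid for Gaussian polynomials of degree two, in each coordinate.

Now let $\mathcal D$ be balanced. We can write

$$\mathcal D(X^\circ-X)=\mathcal D'(X),\qquad\|\mathcal D'\|_{av}\le C\nu\|\mathcal D\|_{av}, \tag{3.19}$$

because $Y\mapsto P^{-1}YQ^{-1}-Y$ has operator norm at most $C\nu$. So (3.18) handles the last two terms of $\psi$. For the first term we use $\|\mathcal P_TM\|_F^2\le\|MV\|_F^2+\|U^\top M\|_F^2$.

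Define $D_i\in\mathbb R^{m\times n_2}$ by $D_iv=\mathcal D(e_iv^\top)$. By (2.6), every $D_i$ belongs to

$$\mathcal H=\Big\{D\in\mathbb R^{m\times n_2}:\ \sum_l\hat{\mathcal A}^*(De_l)\,e_l=0\Big\}.$$

Hence $\mathcal D$ is an element of $\mathbb R^{n_1}\otimes\mathcal H$. Define $B_s:\mathcal H\to\mathbb R^{n_1\times r}$ by $B_sD=\sigma_s\hat{\mathcal A}^*(Dv_s)V$. These maps have norm at most $2$ and are independent of $U$. They satisfy

$$\hat{\mathcal A}^*\mathcal D(X)\,V=\sum_{s=1}^r(u_s^\top\otimes B_s)\,\mathcal D. \tag{3.20}$$

For $D\in\mathcal H$, define $M_i\in\mathbb R^{n_2\times n_2}$ by $v'^\top M_iv=e_i^\top\hat{\mathcal A}^*(Dv)v'$. Then $\mathrm{tr}\,M_i=0$ and $\sum_i\|M_i\|_F^2\le\|\hat{\mathcal A}\|_{op}^2\|D\|_F^2$. For traceless $M$ and $s\ne t$, the moments of the sphere give

$$\mathbb E(v_s^\top Mv_s)^2=\frac{\|M\|_F^2+\mathrm{tr}(M^2)}{n_2(n_2+2)},\qquad\mathbb E(v_t^\top Mv_s)^2\le\frac{\|M\|_F^2}{n_2(n_2-1)}.$$

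Both are at most $2\|M\|_F^2/n_2^2$. Therefore, by Lemma 3.1,

$$\mathbb E\sum_s\|B_sD\|_F^2\le\frac{2r^2}{n_2^2}\|\hat{\mathcal A}\|_{op}^2\|D\|_F^2\le\frac{18\nu r}{n_2}\|D\|_F^2. \tag{3.21}$$

The matrix $\mathbb Eu_su_t^\top$ equals $I/n_1$ for $s=t$ and vanishes otherwise. So (3.20) has mean square at most $18\nu\|\mathcal D\|_{av}^2$.

The term $U^\top\hat{\mathcal A}^*\mathcal D(X)$ is treated by transposition, using the second condition in (2.6). In that case (3.21) holds with $n_1$ in place of $n_2$. □

For Theorem 2.3 these estimates must hold for empirical means, uniformly in $\mathcal D$. A direct use of the matrix Chernoff inequality would cost a logarithm in $N$. The next lemma avoids this loss.

**Lemma 3.7.** *Let $B_{js}$ ($j\le N$, $s\le r$) be random matrices of a common size with $d$ columns, the families for different $j$ being independent. Suppose that*

$$\sum_s\|B_{js}\|^2\le R\ \text{ for every }j,\qquad\Big\|\mathbb E\sum_{j,s}B_{js}^\top B_{js}\Big\|\le S_0.$$

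*Let $(u_{js})_{s\le r}$ be independent uniform frames in $\mathbb R^n$, independent of the $B_{js}$, with $r\le n/4$. Put $\Gamma_j=\sum_su_{js}^\top\otimes B_{js}$. Then, with probability at least $1-2dn\,e^{-n}$,*

$$\Big\|\sum_j\Gamma_j^\top\Gamma_j\Big\|\le C\,(S_0/n+R).$$

**Proof of the lemma 3.7.** The matrix Chernoff inequality [17] concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If the mean has norm at most $S_0$ and $t\ge6S_0$, the sum has norm above $t$ with probability at most $d\,2^{-t/R}$. Hence, except with probability $de^{-n}$,

$$\Big\|\sum_{j,s}B_{js}^\top B_{js}\Big\|\le S:=6S_0+2Rn.$$

Condition on such $B_{js}$. Let $\tilde\Gamma_j$ be obtained from $\Gamma_j$ by replacing the $u_{js}$ with independent standard Gaussian vectors. Wick's formula gives

$$\mathbb E\,\mathrm{tr}\Big(\sum_j\tilde\Gamma_j^\top\tilde\Gamma_j\Big)^p=\sum_\pi n^{\ell(\pi)}\,\mathrm{tr}\,Z_\pi. \tag{3.22}$$

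Here $\pi$ runs over the pairings of $\{1,\dots,2p\}$, and $\ell(\pi)$ depends only on $\pi$. The matrix $Z_\pi$ is the sum of

$$B_{j_1s_1}^\top B_{j_1s_2}\cdots B_{j_ps_{2p-1}}^\top B_{j_ps_{2p}}$$

over all indices for which paired positions carry the same $(j,s)$.

Link position $2i-1$ to $2i$, and link the positions paired by $\pi$. Let $k(\pi)$ be the number of resulting classes. Each class carries one free index $j$, and each pair carries one free index $s$. The first position of a class is odd and the last is even.

We factor $Z_\pi$ into $2p$ block matrices, one for each position. Between two consecutive factors, the blocks are labeled by the values of the free indices that occur on both sides. Each factor is block diagonal in the labels that it neither opens nor closes. There are three kinds of factor.

* The first position of a class opens both $j$ and $s$. Its diagonal blocks equal the block row $(B_{js}^\top)_{j,s}$, of norm at most $\sqrt S$.
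* The last position of a class closes both. Its diagonal blocks equal the block column $(B_{js})_{j,s}$, of norm at most $\sqrt S$.
* Any other position keeps $j$ and opens or closes $s$. Its diagonal blocks are block rows or columns formed from $B_{j1},\dots,B_{jr}$ or their transposes, so they have norm at most $\sqrt R$.

With $M=\lceil S/R\rceil$, it follows that $|\mathrm{tr}\,Z_\pi|\le dS^{k(\pi)}R^{p-k(\pi)}\le dR^pM^{k(\pi)}$.

The scalar case of (3.22), with $r=1$, $N=M$ and $B_{j1}=1$, reads

$$\sum_\pi n^{\ell(\pi)}M^{k(\pi)}=\mathbb E\,\mathrm{tr}(WW^\top)^p,$$

where $W$ is a standard Gaussian $n\times M$ matrix. Take $p=n$. Since $M\ge n$, we have $\mathbb E\|W\|^{2n}\le(CM)^n$. Thus (3.22) is at most $dn(CS)^n$.

The trace in (3.22) is a power of a Schatten norm of the stacked matrices $\tilde\Gamma_j$, so it is convex in the Gaussian vectors. Lemma 3.3 gives

$$\mathbb E\,\mathrm{tr}\Big(\sum_j\Gamma_j^\top\Gamma_j\Big)^n\le dn(CS/n)^n.$$

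Markov's inequality completes the proof. □

**Lemma 3.8.** *Let $N\ge n_1n_2/\nu$. With probability at least $1-7mn_1n_2e^{-n_1}$, every balanced $\mathcal D$ satisfies*

$$\frac1N\sum_j\|\mathcal D(X_j)\|_2^2\ge c\|\mathcal D\|_{av}^2,\qquad\frac1N\sum_j\psi(\mathcal D,X_j)^2\le C\nu\|\mathcal D\|_{av}^2. \tag{3.23}$$

**Proof of the lemma 3.8.** We use a theorem of Oliveira [18]. Suppose that i.i.d. vectors in $\mathbb R^d$ satisfy $\mathbb E\langle x,v\rangle^4\le h(\mathbb E\langle x,v\rangle^2)^2$ for all $v$, and that $N\ge Ch(d+t)$ with $t\ge1$. Then, with probability at least $1-e^{-t}$, their empirical second moment matrix dominates half of its mean. By (3.18) this applies to the $X_j$, with $t=n_1$. Summing over the $m$ coordinates of $\mathcal D$ gives the first bound.

Next apply Lemma 3.7 with $n=n_1$, $B_{js}=\sigma_{js}v_{js}^\top$, $R=r$ and $S_0=Nr/n_2$. It gives

$$\frac1N\sum_j\|\mathcal D(X_j)\|_2^2\le C\|\mathcal D\|_{av}^2$$

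for all operators $\mathcal D$. Together with (3.19), this handles the last two terms of $\psi$.

Finally apply Lemma 3.7 to (3.20). Here $R=4r$, and $S_0=18\nu Nr/n_2$ by (3.21). We obtain

$$\frac1N\sum_j\|\hat{\mathcal A}^*\mathcal D(X_j)V_j\|_F^2\le C\Big(\nu+\frac{n_1n_2}N\Big)\|\mathcal D\|_{av}^2\le C\nu\|\mathcal D\|_{av}^2.$$

The transposed estimate follows with $n=n_2$. In all three applications $dn\le mn_1n_2$, which gives the stated probability. □

We can now prove the main results.

**Proof of the theorem 2.1.** Condition on the first $j-1$ rounds and omit the index $j$. Put

$$\mathcal D=\mathcal B-\mathcal A^\circ,\qquad a=\|\mathcal D\|_{av},\qquad\psi=\psi(\mathcal D,X),\qquad\Delta^k=F^k-X^\circ,\qquad\Delta=F-X^\circ.$$

The operator $\mathcal D$ is fixed and balanced. Since $\mathcal B,\mathcal A^\circ\in\mathcal K$, we have $a^2\le4b^2r$. Let $p$ be the conditional probability that the test fails.

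*(i) The random test controls the unknown row space.* For a subspace $E\subset\mathbb R^{n_2}$, let $\phi(E)$ be the norm of $\mathcal B-\hat{\mathcal A}$ on matrices with rows in $E$. Define the seminorm

$$f(H)=\sup_{\|\Xi\|_F\le1}\|(\mathcal B-\hat{\mathcal A})(\Xi H^\top)\|_2,\qquad H\in\mathbb R^{n_2\times r}.$$

It satisfies $\sigma_r(H)\,\phi(\mathrm{span}\,H)\le f(H)\le\|H\|\,\phi(\mathrm{span}\,H)$.

Let $H$ have independent $N(0,1/n_2)$ entries. Its singular values lie in $[1/2,2]$ except with probability $\zeta=2e^{-n_2/32}$. The row space $E^\circ$ of $X^\circ$ is distributed as the span of $Q^{-\top}H$, and the singular values of $Q$ also lie in $[1/2,2]$.

By Anderson's inequality [19], increasing the covariance of a centered Gaussian vector can only decrease the probability of a symmetric convex set. The covariance of $Q^{-\top}H$ is dominated by that of $2H$. Hence

$$\begin{aligned}\mathbb P\big(\phi(E^\circ)>32\sqrt\nu\big)&\le\mathbb P\big(f(Q^{-\top}H)>8\sqrt\nu\big)+\zeta\\ &\le\mathbb P\big(f(H)>4\sqrt\nu\big)+\zeta\\ &\le\mathbb P\big(\phi(\mathrm{span}\,H)>2\sqrt\nu\big)+2\zeta\ \le\ p+2\zeta.\end{aligned}$$

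Let $G$ be the event that (3.17) holds, the test passes, and $\phi(E^\circ)\le32\sqrt\nu$. Then $\mathbb P(G^c)\le2p+3\zeta$.

Let $\Pi_k$ project onto the column space of $F^k$. In the orthogonal decomposition

$$\Delta^k=\Pi_k\Delta^k-(I-\Pi_k)X^\circ,$$

the first term lies in a tested space and the second has rows in $E^\circ$. Therefore, on $G$,

$$\|(\mathcal B-\hat{\mathcal A})(\Delta^k)\|_2\le34\sqrt\nu\,\|\Delta^k\|_F\qquad(0\le k\le n_2). \tag{3.24}$$

*(ii) The decoding error.* On $\mathcal C$ we have $\|\tau_{11}^{-1}\|\le4\kappa$ and $\|\tau_{12}\|,\|\tau_{21}\|\le b$. Hence $\tau\mapsto\tau_{21}\tau_{11}^{-1}\tau_{12}$ is $Cb$-Lipschitz in the Frobenius norm, and $\Phi$ is $2$-Lipschitz. In all cases $\|F\|\le3$, so $\|F\|_F^2\le9r$ and $\|\Delta\|_F^2\le Cr$.

Suppose that (3.17) holds. Then $F^0$ and $X^\circ$ are within $C\nu$ of $X$ in spectral norm, so Step 1 runs the iteration. Let $\mathcal P_0$ delete the lower right block, and put $\tau^\circ=\mathcal P_0X^\circ$. Then $\tau^\circ\in\mathcal C$, and $\Phi(\tau^\circ)=X^\circ$ because $X^\circ$ has rank $r$. With $t^k=\tau^k-\tau^\circ=\mathcal P_0\Delta^k$, we have

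$$\|\Delta^k\|_F\le2\|t^k\|_F\le Cb\sqrt r. \tag{3.25}$$

The residual is

$$\mathcal B(F^k)-\hat y=\hat{\mathcal A}(\Delta^k)+(\mathcal B-\hat{\mathcal A})(\Delta^k)+\mathcal D(X^\circ)-z.$$

The map $\mathrm{Proj}_{\mathcal C}=\mathrm{Proj}_{\mathcal C}\circ\mathcal P_0$ is nonexpansive, and matrices in the range of $\mathcal P_0$ have rank at most $2r$. Apply (3.15), (3.24) and Lemma 3.5, with both matrices there equal to $F^0$. On $G$ this gives

$$\begin{aligned}\|t^{k+1}\|_F&\le(8\nu+68\sqrt\nu)\|\Delta^k\|_F+C\psi+2\|z\|_2\\ &\le\tfrac12\|t^k\|_F+C\psi+2\|z\|_2.\end{aligned}$$

Thus $\|\Delta\|_F\le C(\psi+\|z\|_2+2^{-n_2}\sqrt r)$ on $G$.

Outside $G$, use (3.25) when (3.17) holds, and $\|\Delta\|_F^2\le Cr$ otherwise. Since $r\zeta\le Ce^{-n_2/40}$, Lemmas 3.4 and 3.6 yield

$$\mathbb E\|\Delta\|_F^2\le C\big(\nu a^2+b^2rp+\eta^2\big). \tag{3.26}$$

*(iii) The update.* Put $\mathcal D_+=\mathcal B_j-\mathcal A^\circ$. Projection onto $\mathcal K$ does not increase the distance to $\mathcal A^\circ$. If the test fails, then $\langle w,\mathcal D(Y)\rangle\ge\sqrt\nu$ by (3.16), and so

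$$\|\mathcal D_+\|_{HS}^2\le\|\mathcal D\|_{HS}^2-\nu.$$

If it passes, put $\rho=\mathcal B(F)-\hat y=\mathcal D(F)+\mathcal A^\circ(\Delta)-z$. Since $\|F\|_F^2\le9r$,

$$\begin{aligned}9r\big(\|\mathcal D_+\|_{HS}^2-\|\mathcal D\|_{HS}^2\big)&\le\|\rho\|_2^2-2\langle\rho,\mathcal D(F)\rangle\\ &=\|\mathcal A^\circ(\Delta)-z\|_2^2-\|\mathcal D(F)\|_2^2.\end{aligned}$$

On $G$, (3.16) and (3.24) give $\|\mathcal D(\Delta)\|_2\le\|\Delta\|_F$. Consequently, on $G$,

$$\|\mathcal D(F)\|_2^2\ge\tfrac13\|\mathcal D(X)\|_2^2-\psi^2-\|\Delta\|_F^2.$$

By (3.18), the Cauchy–Schwarz inequality and $a^2\le4b^2r$,

$$\mathbb E\,1_G\|\mathcal D(X)\|_2^2\ge\frac{a^2}{\kappa^2}-Ca^2\sqrt{\mathbb P(G^c)}\ge\frac{a^2}{2\kappa^2}-Cb^2r(p+\zeta).$$

Combining these estimates with (3.26) and Lemma 3.6, we get

$$\begin{aligned}9r\big(\mathbb E\|\mathcal D_+\|_{HS}^2-\|\mathcal D\|_{HS}^2\big)&\le-9\nu rp-\frac{a^2}{6\kappa^2}+C\big(\nu a^2+b^2rp+\eta^2\big)\\ &\le-\nu rp-\frac{a^2}{12\kappa^2}+C\eta^2.\end{aligned} \tag{3.27}$$

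The last step holds because $b^2=\nu^{3/2}$ and $\nu$ is small.

Dropping the term $-\nu rp$ gives

$$\mathbb E\|\mathcal D_+\|_{av}^2\le\Big(1-\frac c{n_1n_2}\Big)\|\mathcal D\|_{av}^2+\frac{C\eta^2}{n_1n_2}.$$

Iterating and using (3.16) proves (2.11).

Also, (3.26) and (3.27) imply

$$\mathbb E\|\Delta\|_F^2\le Cr\big(\|\mathcal D\|_{HS}^2-\mathbb E\|\mathcal D_+\|_{HS}^2\big)+C\eta^2.$$

Take full expectations and sum over $j$. The sum telescopes, and $\|\mathcal B_0-\mathcal A^\circ\|_{HS}^2\le C\epsilon^2n_1n_2$ by (3.16). Since $PFQ-X=P\Delta Q$, this proves (2.10). □

**Proof of the theorem 2.3.** Work on the event that (3.23) holds and that (3.17) holds for every $j$. It has the stated probability and does not depend on the noise. By (3.16) and (3.17), the point $(\mathcal A^\circ,X_1^\circ,\dots,X_N^\circ)$ is feasible. The feasible set is compact, so a minimizer exists.

For a minimizer, put $\mathcal D=\mathcal B-\mathcal A^\circ$, $\Delta_j=F_j-X_j^\circ$ and $\psi_j=\psi(\mathcal D,X_j)$. The operator $\mathcal D$ is balanced. Let

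$$w_j=\mathcal B(F_j)-\mathcal A(X_j)=\mathcal D(X_j^\circ)+\mathcal B(\Delta_j).$$

Minimality gives $\sum_j\|w_j-z_j\|_2^2\le\sum_j\|z_j\|_2^2$, and hence $\sum_j\|w_j\|_2^2\le4\sum_j\|z_j\|_2^2$.

The constraint on $\mathcal B$ gives $\langle\mathcal B(\Delta_j),\hat{\mathcal A}(\Delta_j)\rangle\ge\frac12\|\Delta_j\|_F^2$. Lemma 3.5 applies with $F=F_j$, $F'=X_j^\circ$ and $Y=\Delta_j$. Taking the inner product of $w_j$ with $\hat{\mathcal A}(\Delta_j)$, we obtain

$$\|\Delta_j\|_F\le C(\|w_j\|_2+\psi_j). \tag{3.28}$$

The definition of $w_j$ then gives $\|\mathcal D(X_j)\|_2\le C(\|w_j\|_2+\psi_j)$. By (3.23),

$$c\|\mathcal D\|_{av}^2\le\frac CN\sum_j\|z_j\|_2^2+C\nu\|\mathcal D\|_{av}^2.$$

For small $\nu$ the last term is absorbed, which bounds $\|\mathcal D\|_{av}^2$. Squaring and averaging (3.28), and using (3.23) again, completes the proof of (2.13). □

**Proof of the corollary 2.6.** By Theorem 2.3, $\mathcal B=\mathcal A^\circ$ and $F_j=X_j^\circ$. Consider the linear system $MF_j=X_jM'$ for $j\le n_2+1$. With $M=P'P$ and $M'=Q'Q^{-1}$, it becomes $P'X_j=X_jQ'$. So $P'$ preserves the column spaces of these $X_j$, and $Q'^\top$ preserves their row spaces.

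If $2r\le n$, then almost surely only scalar matrices preserve $n+1$ independent uniform $r$-dimensional subspaces of $\mathbb R^n$. This is a generic rank condition, so one example proves it. Take $n+1$ vectors in general position, and the spans of $r$ cyclically consecutive ones. Each vector spans the intersection of two of these subspaces, so all $n+1$ vectors are eigenvectors. This forces a scalar matrix.

Hence the solutions are the multiples of $(P,Q^{-1})$. Any nonzero solution gives $X_j=MF_jM'^{-1}$ and $\mathcal A(Y)=\mathcal B(M^{-1}YM')$. □

**Proof of the theorem 2.7.** We draw the perturbation at random and hide independent signs in the matrices $X_j$. A good estimator would recover most of the signs, and the data contain too little information for that. Logarithms are natural.

Let $\mathcal E$ have independent $N(0,\sigma^2)$ coefficients, where $\sigma=\epsilon/(800\sqrt{Kn_2r})$, and let $\mathcal A=\hat{\mathcal A}-\mathcal E$. The Gaussian Chevet inequality [16] gives

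$$\mathbb E\|\mathcal E\|_{op}^{(2r)}\le\sigma\big(\sqrt m+2\sqrt{2n_2r}\big)\le\epsilon/200.$$

So $\|\mathcal E\|_{op}^{(2r)}\le\epsilon/2$ with probability at least $0.99$. In that case $\mathcal A$ satisfies (2.5) and $\delta_{2r}\le\hat\delta+2\epsilon$, and we call it admissible.

Put $n'=n_2-r$. For an absolute constant $C_0$, at least half of the matrices $\Omega\in\{\pm1\}^{n'\times r}$ satisfy $\|\Omega\|\le C_0\sqrt{n'}$. Draw $\Omega_1,\dots,\Omega_N$ independently and uniformly from these. Let $\theta=\theta_K\epsilon$ with $\theta_K$ small, and define the frames

$$W_\Omega=\begin{pmatrix}(I-\theta^2\Omega^\top\Omega/n')^{1/2}\\ \theta\,\Omega/\sqrt{n'}\end{pmatrix},\qquad W_0=\begin{pmatrix}I\\0\end{pmatrix}.$$

They satisfy $\|W_\Omega-W_0\|_F^2\le2\theta^2r$. Take independent uniform frames $U_j$ and independent Haar orthogonal matrices $O_j$, and set

$$X_j=U_j(O_jW_{\Omega_j})^\top,\qquad X_j^0=U_j(O_jW_0)^\top.$$

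The $X_j$ have the required law and are independent of $\mathcal E$. Write $\boldsymbol\Omega=(\Omega_j)_j$ and $\mathbf y=(\hat y_j)_j$. All mutual informations below are conditional on the $U_j$, the $O_j$ and any randomness of the estimator.

*(i) The data carry little information.* Since the $\Omega_j$ are independent,

$$I(\boldsymbol\Omega;\mathbf y)\le\sum_jI\big(\Omega_j;\hat y_j\mid(\Omega_i,\hat y_i)_{i\ne j}\big).$$

Let $\Pi$ project onto the span of the $X_i$ with $i\ne j$. The conditioning determines $\mathcal E\Pi$ and leaves $\mathcal E(I-\Pi)$ Gaussian. Given also $\Omega_j$, the vector $\hat y_j$ is Gaussian with mean $(\hat{\mathcal A}-\mathcal E\Pi)(X_j)$ and covariance $\sigma^2s^2I_m$, where $s=\|(I-\Pi)X_j\|_F$.

Put $s_0=\|(I-\Pi)X_j^0\|_F$. Since $\mathbb E\|\Pi X_j^0\|_F^2\le rN/(n_1n_2)$, we have $\mathbb P(s_0^2<r/2)\le0.02$. On this event, bound the information by $n'r\log2$.

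On the complement, $|s/s_0-1|\le2\theta$. There we bound the information by the mean divergence from the Gaussian law obtained on replacing $X_j$ by $X_j^0$. That divergence equals

$$\frac{\|(\hat{\mathcal A}-\mathcal E\Pi)(X_j-X_j^0)\|_2^2}{2\sigma^2s_0^2}+\frac m2\Big(\frac{s^2}{s_0^2}-1-\log\frac{s^2}{s_0^2}\Big).$$

The numerator of the first term has expectation at most $2\theta^2r(3/2+m\sigma^2)$. So the expected contribution is at most $C\theta^2(\sigma^{-2}+m)$, which is below $0.05\,n'r$ for small $\theta_K$. Therefore

$$I(\boldsymbol\Omega;\mathbf y)\le0.1\,Nn'r. \tag{3.29}$$

*(ii) A good estimator needs more.* Suppose that the left side of (2.14) is at most $\theta^2rN/1000$ for every admissible $\mathcal A$. Round a minimizing pair $(P,Q)$ to a pair $(P',Q')$ from fixed $\theta/100$-nets of the two spectral balls. For $C_K$ large, the entropy of $(P',Q')$ is at most

$$2n_2^2\log(1+200K/\theta_K)\le0.1\,Nn'r. \tag{3.30}$$

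Put $d_j=\|PF_jQ-X_j\|_F$. Since $K\epsilon\le1/4$, we have $\|F_j\|_F\le2(\sqrt r+d_j)$, and so

$$\|P'F_jQ'-X_j\|_F\le2d_j+\theta\sqrt r/20.$$

Guess $\Omega_j$ by the signs of the last $n'$ rows of $O_j^\top(P'F_jQ')^\top U_j$. Each wrong sign contributes at least $\theta^2/n'$ to the squared error. The overall fraction of wrong signs is thus at most

$$\frac{8\sum_jd_j^2}{\theta^2rN}+0.005.$$

Allowing for inadmissible $\mathcal A$, the expected fraction is at most $0.008+0.005+0.01<0.03$.

The entropy of $\boldsymbol\Omega$ is at least $N(n'r-1)\log2$. By Fano's inequality for each sign and concavity, its entropy given the guess is at most $0.135\,Nn'r$. Since $n'r\ge3$, it follows that

$$I(\boldsymbol\Omega;\mathbf y,P',Q')\ge0.3\,Nn'r.$$

This contradicts (3.29) and (3.30). Hence (2.14) holds with $c_K=\theta_K^2/1000$. □

## 4 Conclusion

We have studied the completely perturbed model when one operator measures many well-conditioned random matrices of known rank. Under small dimension-free bounds on the RIC, the perturbation, the relative rank and the noise, an unstructured perturbation leaves only a common change of bases behind. At the sampling rate $m=O(n_2r)$, the floor disappears at a number of snapshots of order $n_1n_2$, and a polynomial-time online decoder attains the optimal order of total loss from the perturbation.

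Two limitations remain. The constant $\nu$ is small and is not optimized, so the full range of parameters in [1] is not covered. Also, the efficient decoder uses $O(n_1n_2)$ further snapshots for each constant-factor gain in accuracy. We do not know whether exact calibration from $O(n_1n_2)$ snapshots in total is possible in polynomial time.
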